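# Limits of the Width Bound for Precedence Constrained Submodular Covering with an Inexact Cost Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiyama gave a $\Pi$-approximation algorithm for minimizing a monotone submodular cost under a submodular covering constraint and precedence constraints of width $\Pi$ on $n$ elements. We study how far this bound can be improved when the cost oracle has an adversarial relative error $\varepsilon\le1$. For $Q\ge n^{32}$ and $\varepsilon\Pi\ge\log^2Q$, the best ratio attainable with $Q$ queries is $\Theta(\Pi\log(\varepsilon\Pi)/\log Q)$. If $n$ is polynomial in $\Pi$, then the order $\Pi$ is optimal for polynomially many queries as soon as $\varepsilon\ge\Pi^{-1+\gamma}$ for a fixed $\gamma>0$, and the exponent $-1$ is sharp. With an exact oracle, the ratio $\Pi$ extends from partial orders to antimatroids. Any fixed positive error destroys this extension: for fixed $0<\theta<1$ and fixed large $\Pi$, the query complexity of an $n^\theta$-approximation is $n^{(1-\theta)\Pi\pm O(\sqrt\Pi)}$.

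## 1 Introduction

A real function $g$ on the subsets of a finite set is *submodular* if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y$. It is *subadditive* if $g(X)+g(Y)\ge g(X\cup Y)$ for all $X,Y$. Algorithms usually access such a function through an oracle that returns its values.

Iwata and Nagano [8] and Koufogiannakis and Young [13] studied the minimization of a submodular cost under covering constraints. For submodular covering constraints on $n$ elements, Iyer and Bilmes [9] obtained upper and lower bounds of roughly $\sqrt n$, where the upper bound also depends on the range of the covering function. McCormick, Peis, Verschae, and Wierz [15] added precedence constraints to linear covering problems. The ratio of their algorithm for binary variables is the width $\Pi$ of the partial order (see also [17]). Kamiyama [10] proved the same ratio when both the cost and the covering function are monotone submodular. Recently, Szyfelbein and Dereniowski [20] gave an $O^*(\sqrt m)$-approximation for precedence constrained set cover with $m$ sets.

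Oracles with errors were studied for maximization by Hassidim and Singer [6] and Horel and Singer [7]. Crawford, Kuhnle, and Thai [2] considered submodular covering with errors in the covering function. The closest earlier lower bound that we know is due to Esmer, Kulik, Marx, Neuen, and Sharma [4], who considered unit costs and an arbitrary monotone constraint. Their hidden set argument, combined with Lemma 1 below, shows that $Q$ queries give no ratio better than order $\Pi/\log Q$. It leaves room for a ratio $o(\Pi)$ with polynomially many queries.

In this paper, the cost oracle has a relative error $\varepsilon\le1$. We ask whether Kamiyama's ratio can be lowered, and whether his class of precedence constraints can be enlarged.

For the first question, a simple polynomial-time algorithm still has ratio $(1+\varepsilon)\Pi$. For $Q\ge n^{32}$ and $\varepsilon\Pi\ge\log^2Q$, we prove that the best ratio of a randomized algorithm with $Q$ queries is
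$$\Theta\Big(\frac{\Pi\log(\varepsilon\Pi)}{\log Q}\Big)$$
(Theorem 11). When $n$ is polynomial in $\Pi$, an error of $\Pi^{-1+\gamma}$ therefore makes the order $\Pi$ optimal for polynomially many queries. An error of $\Pi^{-1+o(1)}$ does not (Corollary 12).

For the second question, we allow an element to have several alternative sets of prerequisites. The admissible sets then form an antimatroid, and the width has a natural extension. With an exact oracle, Kamiyama's primal-dual method still gives the ratio $\Pi$ (Theorem 13). With any fixed positive error, for fixed large $\Pi$ and $n\to\infty$, even the ratio $n^\theta$ requires $n^{(1-\theta)\Pi-2\sqrt\Pi-2}$ queries, and $n^{(1-\theta)\Pi+1}$ queries suffice (Theorem 17). Thus the width bound survives oracle errors, and it survives alternative prerequisites, but it does not survive both.

Both lower bounds have versions for exact oracles and subadditive costs, the first of them for deterministic algorithms. We prove no new lower bound for an exact oracle with a submodular cost. The matching upper bounds count queries and make no claim about running time.

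## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, and $\log$ has base $2$. Let $N$ be a set of $n$ elements. A family $\mathcal L\subseteq2^N$ is an *antimatroid* [12] if it contains $\emptyset$ and $N$, it is closed under union, and every non-empty member has an element whose removal gives a member. For $S\in\mathcal L$, define
$$\mathsf{Min}(S):=\{i\in N\setminus S\mid S\cup\{i\}\in\mathcal L\}.$$
The *width* of $\mathcal L$ is $\Pi:=\max_{S\in\mathcal L}|\mathsf{Min}(S)|$. The ideals of a partial order form an antimatroid, whose width is the maximum size of an antichain. In this case, ${\downarrow}e$ denotes the ideal generated by $e$.

Let $\rho,\mu\colon2^N\to\mathbb R_+$ be monotone functions with $\rho(\emptyset)=\mu(\emptyset)=0<\mu(N)$. The function $\mu$ is always submodular, and so is $\rho$ unless we say otherwise. We consider the problem
$$\text{Minimize }\ \rho(X)\quad\text{subject to }\ \mu(X)=\mu(N),\ X\in\mathcal L.\tag{1}$$
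For partial orders, this is the problem of [10]. We denote an optimal solution by $O$ and its cost by $\mathsf{OPT}$.

For $0\le\varepsilon\le1$, an *$\varepsilon$-oracle* is an arbitrary fixed function $\tilde\rho$ such that
$$\rho(X)\le\tilde\rho(X)\le(1+\varepsilon)\rho(X)\qquad(X\subseteq N).$$
An algorithm knows $\mathcal L$ and $\varepsilon$, and it may query $\tilde\rho$ and $\mu$ on any subset of $N$. It *has ratio $\alpha$* if, for every instance and every $\varepsilon$-oracle, it returns a feasible solution of cost at most $\alpha\cdot\mathsf{OPT}$ with probability at least $2/3$.

**Lemma 1.** *Let $\mathcal F\subseteq2^N$ be closed under taking supersets, with $N\in\mathcal F$ and $\emptyset\notin\mathcal F$. Define $\mu_{\mathcal F}(X):=1$ for $X\in\mathcal F$, and $\mu_{\mathcal F}(X):=1-2^{-|X|}$ otherwise. Then $\mu_{\mathcal F}$ is monotone and submodular.*

*Proof.* The function $d:=1-\mu_{\mathcal F}$ satisfies $0\le d(X\cup\{i\})\le d(X)/2$ for $i\notin X$. This gives monotonicity. For distinct $i,j\notin X$, it also gives $d(X\cup\{i\})+d(X\cup\{j\})\le d(X)+d(X\cup\{i,j\})$. □

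The following facts are known (see [11, 12]). We include the short proof.

**Lemma 2.** *Let $\mathcal L$ be an antimatroid of width at most $\Pi$.*

1. *If $S,X\in\mathcal L$ and $X\not\subseteq S$, then $X$ meets $\mathsf{Min}(S)$.*
2. *The union of any subfamily of $\mathcal L$ is the union of at most $\Pi$ members of that subfamily.*
3. *For $A\subseteq N$, there are at most $(|A|+1)^\Pi$ distinct sets $X\cap A$ with $X\in\mathcal L$.*

*Proof.* (1) Build $X$ within $\mathcal L$ one element at a time. The first element outside $S$ lies in $\mathsf{Min}(S)$, since $\mathcal L$ is closed under union.

(2), (3) Suppose that $A\subseteq N$ has, for each $i\in A$, a member $X_i\in\mathcal L$ with $X_i\cap A=\{i\}$. Let $S$ be the largest member disjoint from $A$. By (1), $X_i$ contains some $j\in\mathsf{Min}(S)$. The maximality of $S$ forces $j\in A$, so $j=i$. Hence $A\subseteq\mathsf{Min}(S)$ and $|A|\le\Pi$.

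In a minimal subfamily with a given union, every member has a private element, and (2) follows. Moreover, $\mathcal L$ shatters no set of size $\Pi+1$, so (3) follows from the Sauer–Shelah lemma [18]. □

Our randomized lower bounds use a standard principle.

**Lemma 3.** *Fix reference answers for all queries, and consider a random instance together with its oracles. Call $X\subseteq N$ ordinary if both oracles give the reference answers on $X$, and $X$ is not a feasible solution of cost at most $\alpha\cdot\mathsf{OPT}$. Suppose that every fixed $X$ is ordinary with probability at least $1-\delta$, where $(Q+1)\delta\le1/2$. Then no algorithm with $Q$ queries has ratio $\alpha$.*

*Proof.* Fix the random bits of the algorithm and run it on the reference answers. Its queries and its output are at most $Q+1$ fixed sets. With probability at least $1/2$, all of them are ordinary. The run on the random instance is then identical, and it fails. Averaging over the random bits proves the lemma. □

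## 3 Lower Bounds

In Sections 3 to 5, $\mathcal L$ is the family of ideals of a partial order of width $\Pi$. Our first construction hides one set in both oracles. The constraint is of the type used in [4]. The cost is a variant of the rank functions of [5, 19].

**Theorem 4.** *Let $n$ be sufficiently large, $\Pi\le n\le Q$, and $\varepsilon\Pi\ge\log^2Q$. Then no algorithm with an $\varepsilon$-oracle and $Q$ queries has ratio*
$$\frac{\Pi\log(\varepsilon\Pi)}{28\log Q}$$
*on partial orders of size $n$ and width $\Pi$, even if $\rho$ is a matroid rank function.*

*Proof.* We take $N$ to be an antichain of size $\Pi$. If $n>\Pi$, we put a chain of $n-\Pi$ elements above it, which all functions ignore. Define
$$k:=\lceil2\log Q\rceil,\qquad t:=\Big\lceil\frac{6\log Q}{\log(\varepsilon\Pi)}\Big\rceil\le\frac{7\log Q}{\log(\varepsilon\Pi)}.$$
Since $\varepsilon\Pi\ge\log^2n$ is large, we have $2ek\le17\sqrt{\varepsilon\Pi}\le(\varepsilon\Pi)^{2/3}$. Therefore
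$$2^{-k}\le Q^{-2},\qquad\Big(\frac{2ek}{\varepsilon\Pi}\Big)^t\le Q^{-2}.\tag{2}$$

Let $R$ be a uniformly random $k$-subset of $N$. Define
$$\mathcal F_0:=\{X\mid|X|>\Pi/2\},\qquad\mathcal F_R:=\mathcal F_0\cup\{X\mid R\subseteq X\}.$$
The instance has $\mu:=\mu_{\mathcal F_R}$ and
$$\rho(X):=|X\setminus R|+\min\{|X\cap R|,t\}.$$
Since $R$ is feasible, $\mathsf{OPT}\le t$. If
$$|X\cap R|<t+\varepsilon|X|/2,\tag{3}$$
then $(1-\varepsilon/2)|X|\le\rho(X)\le|X|$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, we obtain an $\varepsilon$-oracle by answering $|X|$ when (3) holds and $\rho(X)$ otherwise.

The reference answers are $|X|$ and $\mu_{\mathcal F_0}(X)$. Fix $X$, and put $j:=\lceil t+\varepsilon|X|/2\rceil$. The probability that (3) fails is at most
$$\binom kj\Big(\frac{|X|}{\Pi}\Big)^j\le\Big(\frac{ek|X|}{j\Pi}\Big)^j\le\Big(\frac{2ek}{\varepsilon\Pi}\Big)^j\le Q^{-2}.$$
The probability that $X\in\mathcal F_R\setminus\mathcal F_0$ is at most $2^{-k}\le Q^{-2}$.

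If neither event occurs, then both oracles give the reference answers. Moreover, $X$ is infeasible or $\rho(X)\ge|X|/2>\Pi/4$. Lemma 3 applies with $\alpha=\Pi/(4t)$ and $\delta=2Q^{-2}$. □

Against a deterministic algorithm, a subadditive cost can take the place of the error.

**Theorem 5.** *Let $n$ be sufficiently large and $\log^2Q\le\Pi\le n\le Q$. For monotone subadditive costs with an exact oracle, no deterministic algorithm with $Q$ queries has ratio $\Pi\log\Pi/(28\log Q)$ on partial orders of size $n$ and width $\Pi$.*

*Proof.* We use the notation of the preceding proof with $\varepsilon=1$. Answer a cost query $X\ne\emptyset$ by $t+|X|$, and a covering query by $\mu_{\mathcal F_0}(X)$. Let $\mathcal Y$ consist of $N$ and the non-empty sets that the algorithm queries or outputs. We choose a $k$-set $R$ with the following properties.

- No member of $\mathcal Y$ lies in $\mathcal F_R\setminus\mathcal F_0$.
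- For every $j\ge1$ and $X,Y_1,\dots,Y_{j-1}\in\mathcal Y$, if $Z:=X\setminus(Y_1\cup\dots\cup Y_{j-1})$ is contained in $R$, then $|Z|<jt$.

A random $R$ contains a fixed $Z$ with probability at most $(k/\Pi)^{|Z|}$. Put $u:=(Q+2)/Q^2$. By (2), a random $R$ violates one of the properties with probability at most $u+\sum_{j\ge1}u^j<1$. Hence $R$ exists.

Give each $Y\in\mathcal Y$ the price $t+|Y|$, and give $R$ the price $2t$. Let $\rho(X)$ be the minimum total price of a subfamily of $\mathcal Y\cup\{R\}$ that covers $X$. This function is monotone and subadditive.

Let $X\in\mathcal Y$. A cover of $X$ without $R$ has price at least $t+|X|$. A cover by $R,Y_1,\dots,Y_{j-1}$ has price at least
$$2t+(j-1)t+|X|-|Z|>t+|X|.$$
Thus $\rho(X)=t+|X|$, and all answers were correct for the instance $(\rho,\mu_{\mathcal F_R})$. The output is infeasible or costs more than $\Pi/2$, whereas $\mathsf{OPT}\le2t$. □

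## 4 Algorithm

We first observe that the width bound holds in both settings of Section 3.

**Theorem 6.** *For partial orders and monotone subadditive costs with an $\varepsilon$-oracle, there is a deterministic polynomial-time algorithm with ratio $(1+\varepsilon)\Pi$. It makes $O(n)$ queries, and it finds a number $B_0$ with $B_0/2\le\mathsf{OPT}\le\Pi B_0$.*

*Proof.* Let $U_B$ be the union of the ideals ${\downarrow}e$ with $\tilde\rho({\downarrow}e)\le B$. Let $B_0$ be the smallest of the values $\tilde\rho({\downarrow}e)$ for which $U_{B_0}$ is feasible, and output $U_{B_0}$.

For $B=\max_{e\in O}\tilde\rho({\downarrow}e)$, we have $O\subseteq U_B$. Hence $B_0\le(1+\varepsilon)\mathsf{OPT}$. By Lemma 2(2) and subadditivity, $\rho(U_{B_0})\le\Pi B_0$. □

We next give an algorithm for submodular costs that matches Theorem 4. It keeps a set of candidates for $O$ and repeatedly discards a fraction of them, as in the halving algorithm of learning theory [14]. In each round it forms an ideal from upper quantiles of the candidates. If this ideal is cheap, then covering queries find a solution or discard half of the candidates. If it is expensive, then cost queries discard many candidates. The latter queries are sparse random sets, whose expected error is only $O(\mathsf{OPT})$.

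Fix an integer $t$ with $2\le t\le\sqrt\Pi$, and a budget $B>0$. By Dilworth's theorem [3], $N$ can be partitioned into chains $C_1,\dots,C_\Pi$. Let $\ell_i$ be the position, counted from the bottom, of the highest $e\in C_i$ with $\tilde\rho({\downarrow}e)\le B$. If there is no such element, put $\ell_i:=0$. Define
$$G:=\prod_{i=1}^\Pi\{0,1,\dots,\ell_i\},$$
so that $|G|\le2^n$.

For $x\in G$ and $Z\subseteq[\Pi]$, let $I(x,Z)$ be the ideal generated by the lowest $x_i$ elements of $C_i$, for all $i\in Z$. Put $I(x):=I(x,[\Pi])$. Then
$$\rho(I(x,Z))\le|Z|B.\tag{4}$$

Partition $[\Pi]$ into $t^2$ groups of size at most $2\Pi/t^2$. Let $\mathcal D$ be the family of unions of $2t$ groups. Then $|\mathcal D|\le t^{4t}$, and each member of $\mathcal D$ has size at most $4\Pi/t$. Every set of at most $2t$ indices is contained in a member of $\mathcal D$. Finally, define
$$\eta:=\frac t\Pi,\qquad p:=\frac1{t+\varepsilon\Pi},\qquad s:=\lceil8n\Pi^2p^{-2t}\rceil.$$

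**Algorithm 1**

**Step 1:** Set $\mathcal C:=G$.

**Step 2:** If $\mathcal C=\emptyset$ or $n\Pi$ rounds have been completed, halt without output. Otherwise, for each $i$, let $x_i$ be the largest integer such that at least an $\eta$ fraction of the vectors $y\in\mathcal C$ satisfy $y_i\ge x_i$.

**Step 3:** If $\tilde\rho(I(x))\le36\Pi B/t$, do **(3-a)** and **(3-b)**. Otherwise, go to **Step 4**.

- **(3-a)** Query $\mu$ on $I(x)\cup I(\ell,D)$ for every $D\in\mathcal D$. If one of these ideals is feasible, output it and halt.
- **(3-b)** Delete from $\mathcal C$ every $y$ with $|\{i\mid y_i>x_i\}|\le2t$. Return to **Step 2**.

**Step 4:** Do **(4-a)** to **(4-c)**.

- **(4-a)** Draw independent sets $X_1,\dots,X_s\subseteq[\Pi]$, each containing every index independently with probability $p$. Query $\tilde\rho(I(x,X_j))$ for every $j$.
- **(4-b)** For every $Z\subseteq[\Pi]$ with $|Z|\le t$, compute
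$$\hat g(Z):=\frac1{s\,p^{|Z|}}\sum_{j\colon Z\subseteq X_j}\tilde\rho(I(x,X_j)).$$
Call $Z$ *rejected* if $\hat g(Z)-\hat g(\emptyset)>5B$.
- **(4-c)** Delete from $\mathcal C$ every $y$ for which $\{i\mid y_i\ge x_i\}$ contains a rejected set. Return to **Step 2**.

**End of Algorithm**

## 5 Analysis

In Lemmas 7 to 9, we assume that $B\ge2\,\mathsf{OPT}$. Define $o_i:=|O\cap C_i|$. Every $e\in O$ satisfies $\tilde\rho({\downarrow}e)\le B$, so $o\in G$ and $I(o)=O$.

Consider a round that reaches Step 4. Let $X$ be distributed as $X_1$, and define
$$F:=\mathbb E[\rho(I(x,X))],\qquad h(Z):=\mathbb E[\rho(I(x,X\cup Z))]-F.$$
Since $\rho$ is monotone and submodular, so is $h$. We have $h(\emptyset)=0$ and $h(Z)\le\rho(I(x,Z))$. By (4), $F\le p\Pi B$, and thus
$$F\le\Pi B/t,\qquad\varepsilon F\le B.\tag{5}$$

**Lemma 7.** *With probability at least $2/3$, every execution of Step 4 satisfies*
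$$h(Z)-3B\le\hat g(Z)-\hat g(\emptyset)\le2h(Z)+3B\qquad(|Z|\le t).\tag{6}$$

*Proof.* Condition on the earlier rounds. Given $Z\subseteq X$, the set $X$ has the unconditional distribution of $X\cup Z$. Hence $\hat g(Z)$ has expectation
$$g(Z):=\mathbb E[\tilde\rho(I(x,X\cup Z))].$$
By (5),
$$F+h(Z)\le g(Z)\le(1+\varepsilon)(F+h(Z))\le F+B+2h(Z).$$
It follows that $h(Z)-B\le g(Z)-g(\emptyset)\le2h(Z)+B$.

By (4), $\hat g(Z)$ is an average of $s$ independent variables with values in $[0,2\Pi Bp^{-t}]$. Hoeffding's inequality gives
$$\Pr\big[|\hat g(Z)-g(Z)|>B\big]\le2\exp\Big(-\frac{sp^{2t}}{2\Pi^2}\Big)\le2e^{-4n}.$$
A union bound over at most $2^n$ sets and $n^2$ rounds proves the lemma. □

In the next two lemmas, we assume that (6) always holds.

**Lemma 8.** *The vector $o$ is never deleted.*

*Proof.* Suppose that $|\{i\mid o_i>x_i\}|\le2t$ in Step 3. Then $O\subseteq I(x)\cup I(\ell,D)$ for some $D\in\mathcal D$, so the algorithm halts in (3-a).

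In Step 4, let $Z\subseteq\{i\mid o_i\ge x_i\}$ with $|Z|\le t$. Then $I(x,Z)\subseteq O$, so $h(Z)\le B$. By (6), $Z$ is not rejected. □

**Lemma 9.** *Every completed round deletes at least a $1/\Pi$ fraction of $\mathcal C$.*

*Proof.* Let $y$ be uniformly distributed on $\mathcal C$ at the start of the round. By the choice of $x$,
$$\Pr[y_i>x_i]<\eta\le\Pr[y_i\ge x_i].$$
The expected number of indices with $y_i>x_i$ is less than $t$. By Markov's inequality, (3-b) deletes at least half of $\mathcal C$.

Suppose that (4-c) deletes less than a $1/\Pi$ fraction. Form a random set $H$ by keeping each index $i$ with $y_i\ge x_i$ with probability $\eta/\Pr[y_i\ge x_i]$. Then $\Pr[i\in H]=\eta$ for every $i$, and $\mathbb E|H|=t$.

If $y$ survives, then (6) gives $h(Z)\le8B$ for every $Z\subseteq H$ with $|Z|\le t$. Splitting $H$ into such sets yields $h(H)\le8B(|H|/t+1)$. If $y$ is deleted, then $h(H)\le\Pi B$ by (4). Therefore $\mathbb E[h(H)]\le17B$.

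On the other hand, submodularity gives
$$h(H)\ge\sum_{i\in H}\big(h([i])-h([i-1])\big).$$
Taking expectations, we obtain $\eta\,h([\Pi])\le17B$. Together with (5), this shows that
$$\rho(I(x))=F+h([\Pi])\le18\Pi B/t.$$
Hence $\tilde\rho(I(x))\le36\Pi B/t$, and the round could not have reached Step 4. □

**Theorem 10.** *Let $n$ be sufficiently large, and let $t$ be an integer with $2\le t\le\sqrt\Pi$. For partial orders and submodular costs with an $\varepsilon$-oracle, there is an algorithm with ratio $320\Pi/t$ that makes at most $n^6(t+\varepsilon\Pi)^{4t}$ queries.*

*Proof.* Run the algorithm of Theorem 6. If $B_0=0$, its output is optimal. Otherwise, run Algorithm 1 with $B=2^jB_0$ for $j=0,\dots,\lceil\log\Pi\rceil+1$, and return an output of minimum $\tilde\rho$-value. Every output is feasible.

One of the budgets satisfies $2\,\mathsf{OPT}\le B\le4\,\mathsf{OPT}$. Suppose that (6) holds throughout that run. Since $2^n(1-1/\Pi)^{n\Pi}<1$, Lemmas 8 and 9 imply that the run halts in (3-a). By (4), its output costs at most
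$$36\Pi B/t+4\Pi B/t\le(160\Pi/t)\,\mathsf{OPT}.$$
The final selection loses at most a factor $2$.

There are $O(n^2\log n)$ rounds in total, and each makes at most $1+\max\{t^{4t},s\}$ queries. This gives the stated bound. □

The upper and lower bounds now combine into our first main result.

**Theorem 11.** *Let $n$ be sufficiently large, $\Pi\le n$, $Q\ge n^{32}$, and $\varepsilon\Pi\ge\log^2Q$. For the problem (1) on partial orders of size $n$ and width $\Pi$, the best ratio attainable with an $\varepsilon$-oracle and $Q$ queries is $\Theta(\Pi\log(\varepsilon\Pi)/\log Q)$. The implied constants are absolute.*

*Proof.* The lower bound is Theorem 4. For the upper bound, put
$$t:=\Big\lfloor\frac{\log Q}{16\log(\varepsilon\Pi)}\Big\rfloor.$$
The assumptions give $2\le t\le\log Q\le\sqrt{\varepsilon\Pi}$. Thus Theorem 10 applies, and its number of queries is at most $n^6(\varepsilon\Pi)^{8t}\le n^6\sqrt Q\le Q$. □

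**Corollary 12.** *Consider partial orders with $n\le\Pi^{O(1)}$ and $\Pi\to\infty$. If $\varepsilon\ge\Pi^{-1+\gamma}$ for a fixed $\gamma>0$, then every algorithm with polynomially many queries has ratio $\Omega(\Pi)$. If $\varepsilon\le\Pi^{-1+o(1)}$, then polynomially many queries suffice for a ratio $o(\Pi)$.*

*Proof.* The first statement follows from Theorem 4. For the second, apply Theorem 10 with $t\to\infty$ slowly enough that $(t+\varepsilon\Pi)^{4t}\le\Pi$. □

## 6 Antimatroids

We now let $\mathcal L$ be an arbitrary antimatroid. The next proof is the primal-dual argument of [8, 10] with unit coefficients. Given Lemma 2(1), it is also close to [13].

**Theorem 13.** *For an antimatroid of width $\Pi$ with a membership oracle, and a submodular cost with an exact oracle, the problem (1) has a deterministic polynomial-time $\Pi$-approximation algorithm.*

*Proof.* Start with $S=\emptyset$ and $z=0\in\mathbb R^N$. Write $z(X):=\sum_{i\in X}z_i$. We maintain $z(X)\le\rho(X)$ for all $X$, and call $X$ *tight* if equality holds.

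While $S$ is infeasible, increase $z$ uniformly on $\mathsf{Min}(S)$ as far as possible. Some element of $\mathsf{Min}(S)$ then lies in a tight set, and we add one such element to $S$. The step length can be computed in polynomial time [16], and the element can be found by submodular function minimization. There are at most $n$ iterations.

Let $\lambda$ be the sum of the step lengths. By Lemma 2(1), $O$ meets $\mathsf{Min}(S)$ in every iteration, so $\lambda\le z(O)\le\mathsf{OPT}$. Tight sets remain tight, and they are closed under union by submodularity. Hence the final $S$ lies in a tight set $T$, and
$$\rho(S)\le\rho(T)=z(T)\le z(N)\le\Pi\lambda.\qquad\square$$

To show that Theorems 6 and 13 have no common generalization, we place a large unstructured family inside an antimatroid of small width. From now on, $N=[n]$. For $\mathcal K\subseteq2^N$, let $\mathcal L(\mathcal K)$ consist of all unions of sets of the form
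$$[j]\setminus K\qquad(0\le j\le n,\ K\in\mathcal K\cup\{\emptyset\}).$$
Generating an antimatroid from chains in this way is standard [12]. What we need is a bound on its width.

**Lemma 14.** *Let $a,c$ be positive integers such that no $c$ distinct members of $\mathcal K$ have $a$ elements in common. Then $\mathcal L(\mathcal K)$ is an antimatroid of width at most $a+c-1$, and it contains $N\setminus K$ for every $K\in\mathcal K$.*

*Proof.* The family is closed under union, and it contains $\emptyset$, $N$, and every $N\setminus K$. Represent a non-empty member as a union with the smallest possible sum of the indices $j$. Decreasing a positive index by one then removes exactly one element. Thus $\mathcal L(\mathcal K)$ is an antimatroid.

Let $S$ be a member, and write $\mathsf{Min}(S)=\{e_1<\dots<e_r\}$. For each $i$, some set $[j]\setminus K_i$ contains $e_i$ and is contained in $S\cup\{e_i\}$. It follows that
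$$e_1,\dots,e_{i-1}\in K_i,\qquad e_i\notin K_i.$$
In particular, $K_1,\dots,K_r$ are distinct. If $r\ge a+c$, then $K_{a+1},\dots,K_{a+c}$ are members of $\mathcal K$ that contain $e_1,\dots,e_a$, a contradiction. □

We prove lower bounds in two settings.

- **(A)** The cost is monotone submodular and has an $\varepsilon$-oracle, for a fixed $0<\varepsilon\le1$.
- **(B)** The cost is monotone subadditive and has an exact oracle.

The hard instances use only a cardinality constraint, namely $\mu(X):=\min\{|X|,\lceil n/2\rceil\}$.

**Lemma 15.** *Let $K$ be a random set that always satisfies $|K|\le n/2$ and $N\setminus K\in\mathcal L$. Let $p,t>0$. Put $\Delta(X):=(\varepsilon/4)(t+p|X|)$ in setting (A), and $\Delta(X):=t$ in setting (B). Suppose that every fixed $X$ satisfies*
$$\big||X\cap K|-p|X|\big|\le\Delta(X)\tag{7}$$
*with probability at least $1-\delta$. If $(Q+1)\delta\le1/2$, then no algorithm with $Q$ queries has ratio $pn/(8t)$ in that setting.*

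*Proof.* We specify costs and answers on non-empty sets. They are zero on $\emptyset$.

In setting (A), let $\rho(X):=t+|X\cap K|$. This function is monotone and submodular. The reference answer is $(1+\varepsilon/4)(t+p|X|)$. When (7) holds, this answer lies between $\rho(X)$ and $(1+\varepsilon)\rho(X)$, since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/4$. The oracle returns it in this case, and returns $\rho(X)$ otherwise. We have $\mathsf{OPT}\le\rho(N\setminus K)=t$, while a feasible set satisfying (7) costs more than $3pn/8$.

In setting (B), let
$$\rho(X):=3t+\operatorname{median}\big\{|X\cap K|-t,\ p|X|,\ |X\cap K|+t\big\}.$$
This function is monotone. It lies between $|X\cap K|+2t$ and $|X\cap K|+4t$, so it is subadditive. When (7) holds, it equals the reference answer $3t+p|X|$. We have $\mathsf{OPT}\le4t$, while a feasible set satisfying (7) costs more than $pn/2$.

In both settings, Lemma 3 applies. □

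**Lemma 16.** *Fix $\Pi$ and $0<\sigma<1$ such that $m:=\sigma\Pi-2\sqrt\Pi>2$. Let $p=n^{-\sigma+o(1)}$, $\tau:=\ln n$, and $M:=\lceil n^m\rceil$. For sufficiently large $n$, there are sets $K_1,\dots,K_M\subseteq N$ of size at most $n/2$ with the following properties.*

1. *The antimatroid $\mathcal L(\{K_1,\dots,K_M\})$ has width at most $\Pi$.*
2. *For every $X\subseteq N$, fewer than $n$ indices $j$ violate*
$$\big||X\cap K_j|-p|X|\big|\le\tau\sqrt{p|X|}+\tau^2.\tag{8}$$

*Proof.* Put each element in each $K_j$ independently with probability $p$.

Let $c:=\lceil\sqrt\Pi\rceil$ and $a:=\Pi+1-c$. The probability that some $c$ of the sets have $a$ elements in common is at most
$$n^aM^cp^{ac}=n^{c(a/c+m-\sigma a)+o(1)}.$$
This tends to zero, because $a/c\le\sqrt\Pi$ and $\sigma a>\sigma\Pi-\sqrt\Pi$. By Lemma 14, statement 1 holds with probability $1-o(1)$.

Bernstein's inequality says that a binomial variable of mean $v$ deviates from $v$ by more than $d$ with probability at most $2\exp(-d^2/(2v+2d))$. For $d=\tau\sqrt v+\tau^2$, we have $d^2\ge\tau^2(v+d)$. Thus a fixed pair $(X,j)$ violates (8) with probability at most $\beta:=2e^{-\tau^2/2}$. Note that $M\beta=o(1)$.

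The sets $K_j$ are independent, so statement 2 fails with probability at most $2^n(M\beta)^n=o(1)$. Finally, with probability at least $1-M\beta$, every $K_j$ satisfies (8) for $X=N$, and hence has size at most $n/2$. □

This leads to our second main result.

**Theorem 17.** *Fix $\Pi$ and $0<\theta<1$, and let $n$ be sufficiently large. Consider the problem (1) on antimatroids with $n$ elements and width at most $\Pi$.*

1. *In both settings (A) and (B), a deterministic algorithm attains the ratio $n^\theta$ with at most $n^{(1-\theta)\Pi+1}$ queries.*
2. *Put $\sigma:=1-\theta$ in setting (A), and $\sigma:=1-2\theta$ in setting (B). If $\sigma\Pi>2\sqrt\Pi+2$, then every algorithm with ratio $n^\theta$ needs more than $n^{\sigma\Pi-2\sqrt\Pi-2}$ queries, even under a cardinality constraint.*

*Proof.* (1) Partition $N$ into $r:=\lfloor n^\theta/(2\Pi)\rfloor$ blocks $N_1,\dots,N_r$ of size at most $\lceil n/r\rceil$. Query $\tilde\rho$ on all sets $X\cap N_j$ with $X\in\mathcal L$. By Lemma 2(3), there are $O(n^{\theta+(1-\theta)\Pi})$ such sets.

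For each answer $B$, let $U_B$ be the union of all $X\in\mathcal L$ with $\max_j\tilde\rho(X\cap N_j)\le B$. Query $\mu(U_B)$, and output the feasible $U_B$ with the smallest $B$.

Considering $X=O$ shows that this $B$ is at most $2\,\mathsf{OPT}$. Each $X$ in the union costs at most $rB$. By Lemma 2(2), the output costs at most $\Pi rB\le n^\theta\,\mathsf{OPT}$.

(2) Choose $p$ and $t$ by
$$pn=8\tau^3n^\theta,\quad t=\tau^3\quad\text{in (A)},\qquad\qquad pn=\tau^4n^{2\theta},\quad t=2\tau^3n^\theta\quad\text{in (B)}.$$
In both settings, $p=n^{-\sigma+o(1)}$ and $pn/(8t)\ge n^\theta$.

In setting (A), the right side of (8) is at most $(\tau^{-1/2}+\tau^{-1})(t+p|X|)$. In setting (B), it is at most $t$. Thus (8) implies (7) for large $n$.

Take the sets and the antimatroid of Lemma 16, and let $K:=K_j$ for a uniformly random $j$. Lemma 15 applies with $\delta=n^{1-m}$. For $Q\le n^{m-2}$, we have $(Q+1)\delta\le2/n\le1/2$. □

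In particular, in neither setting can $f(\Pi)\,n^{o(\Pi)}$ queries give a ratio that depends only on $\Pi$, for any function $f$. In setting (A), the two exponents differ by $O(\sqrt\Pi)$. In setting (B), we leave open the gap between $1-2\theta$ and $1-\theta$.

## 7 Special Cases

The antimatroids of Lemma 16 are random, and we have no short description of them. A lower bound of the form $n^{\Omega(\Pi)}$ also holds for explicit antimatroids.

We use the following inequality of Bellare and Rompel [1]. Let $k\ge4$ be even, and let $Y$ be a sum of $k$-wise independent variables in $[0,1]$, with $\mathbb E[Y]=v$. Then, for every $d>0$,
$$\Pr\big[|Y-v|\ge d\big]\le8\Big(\frac{kv+k^2}{d^2}\Big)^{k/2}.\tag{9}$$

**Theorem 18.** *Fix an odd integer $\Pi\ge5$. For every sufficiently large prime $q$, there is an antimatroid on $n=q^2$ elements, of width at most $\Pi$, with the following properties.*

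1. *Membership can be tested in time polynomial in $n$, with an exponent independent of $\Pi$.*
2. *In both settings (A) and (B), the ratio $n^{1/9}$ requires $\Omega(n^{(\Pi-1)/8})$ queries. The implied constant depends on $\Pi$ and $\varepsilon$.*

*Proof.* Put $k:=\Pi-1$, and identify $N$ with $\mathbb F_q^2$ in lexicographic order. Let $\mathcal K$ consist of the graphs of the polynomials of degree less than $k$. Two distinct graphs share fewer than $k$ points. By Lemma 14, $\mathcal L(\mathcal K)$ has width at most $k+1$.

(1) A set $X$ belongs to $\mathcal L(\mathcal K)$ exactly when, for every $e\in X$, some $K\in\mathcal K\cup\{\emptyset\}$ contains $[e]\setminus X$ and avoids $e$. If $[e]\setminus X$ is empty, this holds. Otherwise, it asks whether a linear system in the coefficients has a solution that violates one further linear equation. Gaussian elimination decides this.

(2) Let $K$ be uniform in $\mathcal K$, and put $p:=1/q$. For a fixed $X$, the number $|X\cap K|$ is a sum of $k$-wise independent indicators, with mean $p|X|\le q$. Take $t:=q^{1/2}$ in setting (A), and $t:=q^{3/4}$ in setting (B). In both settings,
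$$\frac{kp|X|+k^2}{\Delta(X)^2}=O(q^{-1/2}).$$
By (9), Lemma 15 applies with $\delta=O(q^{-k/4})=O(n^{-k/8})$. Finally, $pn/(8t)\ge n^{1/8}/8\ge n^{1/9}$ for large $q$. □
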